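\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Linf}{\mathbb{L}^\infty}
\newcommand{\Pc}{\mathcal{P}_c(\R)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\intJ}{\operatorname{int}J}
\DeclareMathOperator{\esup}{ess\,sup}
\DeclareMathOperator{\einf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

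\begin{document}

\title{A Classification of the Families of Law-Invariant Coherent Risk Measures that are Stable under Robustification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst case of a law-invariant coherent risk measure over the ambiguity set of another one is again a risk measure of this kind. In this article, we classify the one-parameter families that are stable under this operation. With no regularity assumption, and apart from the essential supremum, they are in one-to-one correspondence with law-invariant deviation measures, which act as their infinitesimal generators. We determine when such a family has convex target sets in the sense of optimal transport, and prove a duality formula in that case. As a consequence of the classification, every length distance between probability vectors that is contracted by Markov kernels is the Finsler distance of a deviation measure, which extends Chentsov's theorem beyond Riemannian metrics. Finally, we find all the $\phi$-divergences whose balls are stable. They are the squared Hellinger distance and two one-sided families, which join total variation to the conditional value at risk and to the contamination model.
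\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

This article studies what becomes of a risk measure when the probability under which it is computed is itself uncertain. We use the transport description of law-invariant coherent risk measures due to Bonalli, Bonnet-Weill and Pfeiffer \cite{BBP}, as well as their abbreviation \emph{licorm}. Call \emph{target set} any nonempty set $R$ of probability measures on $\R_+$ with expectation $1$. By \cite[Theorems 3.1 and 4.3]{BBP} and \cite{JST}, the licorms on the bounded random variables of a standard nonatomic space are exactly the maps
\begin{equation*}
\rho_R(X)\triangleq\chi_R(\P_X),\qquad\text{with}\qquad\chi_R(m)\triangleq\sup_{\pi\in\Pi(m,R)}\int xy\dd\pi(x,y),
\end{equation*}
where $\Pi(m,R)$ is the set of plans with first marginal $m$ and second marginal in $R$.

The variable $y$ plays the role of a density. Each plan $\pi$ turns $m$ into the law $m^\pi(A)\triangleq\int_{A\times\R_+}y\dd\pi$, and $\chi_R(m)$ is the largest expectation of such a law. Any other functional $F$ can be \emph{robustified} in the same way, by setting
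\begin{equation*}
T_RF(m)\triangleq\sup_{\pi\in\Pi(m,R)}F(m^\pi).
\end{equation*}
Thus $\chi_R=T_R\E$, and $T_R\chi_{R'}$ is the objective of a risk-averse distributionally robust problem. In applications, risk measures come in families indexed by a level or a radius. We ask for which families robustification merely changes the parameter, that is,
\begin{equation}\label{eq:scale}
T_{R_s}\chi_{R_t}=\chi_{R_{s+t}}\qquad\text{for all $s,t>0$}.
\end{equation}
We then call $(\rho_{R_t})_{t>0}$ a \emph{scale}. Within a scale, risk aversion and model uncertainty are measured in the same unit, and the robust problem has the same form as the nominal one.

\begin{remark}[Two contrasting examples]\label{rmk:intro}
The Conditional Value at Risk of level $1-e^{-t}$ is the largest expectation under a probability $Q\le e^tP$. If $Q'\le e^{s+t}P$, then some probability $Q$ lies between $e^{-t}Q'$ and $e^sP$. Hence $(\mathrm{CV@R}_{1-e^{-t}})_{t>0}$ is a scale. Its derivative at $t=0$ is $\E[X]-\einf X$. The higher moment measures, which form the second example of \cite{BBP}, behave differently. We shall see that they are not stable under robustification, and that many small robustifications of this type add up to a Hellinger ball. The same is true of Kullback--Leibler balls.
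\end{remark}

\paragraph*{Overview of contributions}
Our first main result, Theorem \ref{thm:main}, lists all scales. Apart from the essential supremum, every scale has a \emph{generator}
\begin{equation*}
D(X)=\lim_{t\to0}\frac{\rho_t(X)-\E[X]}{t},
\end{equation*}
which is a law-invariant deviation measure, and every such deviation measure generates exactly one scale. The scale is recovered from $D$ through an optimal control problem. Neither continuity in $t$ nor any property of the target sets is assumed. The members of scales are also the only possible limits of repeated robustification, and the additive parametrization in \eqref{eq:scale} is no restriction (Corollary \ref{cor:limits}). In geometric terms, this describes all the length distances that satisfy the data processing inequality (Theorem \ref{thm:chentsov}).

We then consider convex target sets, which are at the center of the duality theory of \cite{BBP}. A scale has convex target sets exactly when its generator is a concave function of the law (Theorem \ref{thm:convex}). It is then the value of a minimization problem in which dual potentials act as vector fields (Theorem \ref{thm:dual}). Concavity on centered laws alone corresponds exactly to the scales for which randomizing a decision never helps (Theorem \ref{thm:quasi}).

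Our second main result, Theorem \ref{thm:phi}, settles the case of $\phi$-divergences, again without smoothness assumptions. Up to normalization, the balls of a $\phi$-divergence are stable under robustification if and only if $\phi$ is one of
\begin{equation*}
(\sqrt y-1)^2,\qquad\big((y^{1/p}-1)_+\big)^p,\qquad\big((1-y^{1/p})_+\big)^p,\qquad p\in[1,+\infty).
\end{equation*}

\paragraph*{Related works}
The closest earlier work is that of Cherny and Filipovi\'c \cite{CF}, who described the semigroups of concave distortion functions by means of a generator. Their result is the comonotone additive case of Theorem \ref{thm:main}, where \eqref{eq:scale} reduces to the composition of functions of one variable. Such semigroups also appear in differential privacy \cite{AD}. Deviation measures were introduced in \cite{RUZ}, where those dominated by $\E[X]-\einf X$ are matched with coherent risk measures through $\rho=\E+D$. Gotoh, Kim and Lim \cite{GKL} observed that the sensitivity of a robust problem to its radius is a deviation measure. We refer to \cite{KSW,Shapiro} for background on distributionally robust optimization. The links between law invariance, data processing and concavity in the law were studied by Lacker \cite{Lacker}. Composition of risk measures in time, as in \cite{FKN,KuS}, is a different operation from the one considered here.

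Chentsov \cite{Chentsov} proved that the Riemannian metrics contracted by Markov kernels are the multiples of the Fisher--Rao metric, and Finsler examples are studied in \cite{BLLM}. The question of which powers of $\phi$-divergences satisfy the triangle inequality is treated in \cite{DePonti,KOV}, where the two-sided Matusita functions $|y^{1/p}-1|^p$ appear. Stability is more demanding, since it also requires intermediate points to exist among probability measures. Our limit theorem is a variant of the exponential formula for differential inclusions \cite{Wolenski}, and its proof uses the extremal aiming method of \cite{KrS}.

\paragraph*{Organization of the paper}
Section \ref{sec:prelim} collects definitions and basic estimates. Section \ref{sec:gen} builds the scale of a deviation measure and proves the limit theorem, from which the classification is deduced in Section \ref{sec:class}. Convexity and duality are the subject of Section \ref{sec:convex}. Section \ref{sec:ex} contains examples and the theorem on $\phi$-divergences.

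\section{Preliminaries and definition of scales}\label{sec:prelim}

\paragraph{Measures and finite spaces}
We take $\Omega=[0,1)$ with the Lebesgue measure $\P$, and write $\Linf$ for $\Linf(\Omega,\R)$. A law-invariant functional on $\Linf$ is also viewed as a function on the set $\Pc$ of compactly supported laws. Its \emph{concavity} and \emph{quasi-concavity} always refer to mixtures of laws. Finitely supported laws are dense in $\Pc$ for the Wasserstein distance $W_\infty$.

Let $\Delta_n$ be the set of probability vectors of $\R^n$. We denote by $\Delta_n^\circ$ the subset where all entries are positive, and by $\Delta_n^\eta$ the subset where they are at least $\eta$. The Euclidean norm is written $|\cdot|$ and the canonical basis $(e_i)$. For a function $F$ on $\Pc$, $P\in\Delta_n$ and $x\in\R^n$, we set
\begin{equation*}
F(P,x)\triangleq F\Big(\sum_iP_i\delta_{x_i}\Big).
\end{equation*}
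A \emph{kernel} is a rectangular stochastic matrix $K$, acting by $P\mapsto PK$ and $x\mapsto Kx$. If $P,P'\in\Delta_n$ and $\lambda\in[0,1]$ satisfy $\lambda P\le P'$, then the kernel $K_{ij}=\lambda\delta_{ij}+P'_j-\lambda P_j$ is such that
\begin{equation}\label{eq:kernel}
QK=P'+\lambda(Q-P)\qquad\text{and}\qquad Kx=\lambda x+\text{constant}
\end{equation}
for all $Q\in\Delta_n$ and $x\in\R^n$.

\paragraph{Deviation measures}
We use the notion of \cite{RUZ}, with law invariance and continuity built in, and with the zero functional allowed.

\begin{definition}[Deviation measures]
A \emph{deviation measure} is a law-invariant, sublinear and continuous map $D\colon\Linf\to\R_+$ such that $D(X+c)=D(X)$ for all $c\in\R$. We set $\omega_D\triangleq D(\frac12\delta_0+\frac12\delta_1)$.
\end{definition}

\begin{lemma}[Basic estimates on deviation measures]\label{lem:dev}
Let $D$ be a deviation measure.
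\begin{enumerate}
\item[\textnormal{(i)}] For every kernel, $D(P,Kx)\le D(PK,x)$. In particular, $\lambda D(P,x)\le D(P',x)$ whenever $\lambda P\le P'$, and $D(\cdot,x)$ is lower semicontinuous on $\Delta_n$.
\item[\textnormal{(ii)}] The map $D$ is $4\omega_D$-Lipschitz on $\Linf$. If $D\ne0$, then $D(P,x)>0$ for all $P\in\Delta_n^\circ$ and all nonconstant $x$.
\item[\textnormal{(iii)}] For $P,P'\in\Delta_n^\eta$, one has $|D(P,x)-D(P',x)|\le4\omega_D\,\eta^{-1}|x|\,|P-P'|$.
\item[\textnormal{(iv)}] A sequence of deviation measures $D_k$ with $\omega_{D_k}$ bounded has a subsequence converging pointwise to a deviation measure. Pointwise convergence implies uniform convergence on the compact subsets of each $\Delta_n^\circ\times\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split $\Omega$ into intervals $\Omega_i$ of length $P_i$. Let $X$ be the step function equal to $x_j$ on a subinterval of $\Omega_i$ of length $P_iK_{ij}$, so that $D(X)=D(PK,x)$. Rotating every $\Omega_i$ cyclically by the fraction $l/N$ of its length, for $l=1,\dots,N$, gives $N$ variables with the law of $X$. As $N\to+\infty$, their average converges uniformly to the function equal to $(Kx)_i$ on $\Omega_i$. The first inequality follows by convexity and continuity, and the second one by \eqref{eq:kernel}. For $\lambda<1$, every $P'$ close to $P$ satisfies $\lambda P\le P'$, which gives the semicontinuity.

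(ii) By (i) with $P'=(\frac12,\frac12)$ and $\lambda=\frac12$, the value of $D$ at any indicator is at most $2\omega_D$. A simple variable $X$ is a constant plus a positive combination of indicators with total weight $\esup X-\einf X$. Hence $D(X)\le4\omega_D\|X\|_\infty$, and this extends to $\Linf$ by continuity. Next, let $\sum_iv_i=0$ and $|v_i|\le P_i$. Applying (i) to $(\frac12,\frac12)$ and to the kernel with rows $P\pm v$ gives $D(P,x)\ge2\omega_D|\la v,x\ra|$, which proves the positivity.

(iii) If $|P-P'|\le\eta$, apply (i) with $\lambda=1-|P-P'|/\eta$ in both directions, and then (ii). Otherwise (ii) is enough.

(iv) By (ii) and (iii), the $D_k$ are equi-Lipschitz on the compact subsets of $\Delta_n^\circ\times\R^n$. The Ascoli--Arzel\`a theorem and a diagonal argument give a subsequence converging on simple variables, and thus on $\Linf$ by (ii). The last claim follows from the same equicontinuity.
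\end{proof}

\paragraph{Robustification and scales}
If $F$ is $1$-Lipschitz for $W_\infty$, then so is $T_RF$. Indeed, glue a coupling of $m$ and $m'$ with $\pi\in\Pi(m,R)$. This produces a plan $\pi'\in\Pi(m',R)$ and, after multiplication by $y$, a coupling of $m^\pi$ and $(m')^{\pi'}$ with no larger displacement. Identities and pointwise limits between functionals of the form $T_{R_1}\cdots T_{R_k}\E$ can therefore be checked on finitely supported laws.

\begin{definition}[Scales]
A family of licorms $(\rho_t)_{t>0}$ is a \emph{scale} if there exist target sets $R_t$ such that $\rho_t=\rho_{R_t}$ and \eqref{eq:scale} holds on $\Pc$.
\end{definition}

A licorm has many target sets, and the definition allows any of them. In particular, it covers the families that are stable with respect to their full dual sets. We return to this point in Theorem \ref{thm:quasi}.

Viewing $P\in\Delta_n$ as a law on $\{1,\dots,n\}$, we define the \emph{ambiguity set}
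\begin{equation*}
B_R(P)\triangleq\big\{P^\pi~\textnormal{s.t.}~\pi\in\Pi(P,R)\big\}\subset\Delta_n.
\end{equation*}
The plans with first marginal $\sum_iP_i\delta_{x_i}$ are the images under $(i,y)\mapsto(x_i,y)$ of the plans with first marginal $P$, whence
\begin{equation}\label{eq:finite}
T_RF(P,x)=\sup_{Q\in B_R(P)}F(Q,x).
\end{equation}
An \emph{$R$-chain} is a sequence such that $Q_{j+1}\in B_R(Q_j)$. We denote by $B_R^k(P)$ the set of points reached from $P$ in $k$ steps, so that $T_R^k\E(P,\cdot)$ is the support function of $B_R^k(P)$. The map $D_R\triangleq\rho_R-\E$ is a deviation measure by \cite[Theorem 3.1 and Lemma 3.5]{BBP}, and we write $\omega_R\triangleq\omega_{D_R}$.

\begin{lemma}[Basic properties of ambiguity sets]\label{lem:amb}
Let $R$ be a target set and $P\in\Delta_n$.
\begin{enumerate}
\item[\textnormal{(i)}] One has $P\in B_R(P)$. If $Q\in B_R(P)$, then $|Q-P|\le4\omega_R$, and $QK\in B_R(PK)$ for every kernel $K$.
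\item[\textnormal{(ii)}] If $\sum_iv_i=0$ and $|v_i|\le P_i$ for all $i$, then $P+\omega_Rv\in B_R(P)$.
\item[\textnormal{(iii)}] Let $\mathcal C\subset\bigcup_n\Delta_n^\circ\times\Delta_n^\circ$ be nonempty and stable under $(P,Q)\mapsto(PK,QK)$ for all kernels without a zero column. Define
\begin{equation*}
R(\mathcal C)\triangleq\Big\{\sum_iP_i\delta_{Q_i/P_i}~\textnormal{s.t.}~(P,Q)\in\mathcal C\Big\}.
\end{equation*}
Then $B_{R(\mathcal C)}(P)=\{Q~\textnormal{s.t.}~(P,Q)\in\mathcal C\}$ for every $P\in\Delta_n^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A product plan gives $P\in B_R(P)$, and applying $K$ to the first coordinate of a plan gives the last claim. Moreover, $|Q-P|^2\le D_R(P,Q-P)\le4\omega_R|Q-P|$.

(ii) We may assume that $\omega_R>0$. Then $B_R(\frac12,\frac12)$ contains $(\frac12+\omega,\frac12-\omega)$ for some $\omega\ge\omega_R/2$. Apply the kernel with rows $P\pm\frac{\omega_R}{2\omega}v$.

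(iii) If $(P,Q)\in\mathcal C$, the plan $\sum_iP_i\delta_{(i,Q_i/P_i)}$ shows that $Q\in B_{R(\mathcal C)}(P)$. Conversely, let $\pi$ be a plan between $P$ and the law associated with some $(P',Q')\in\mathcal C$. Let $K_{ij}$ be the conditional probability under $\pi$ of $j$ given $y=Q'_i/P'_i$. Then $P'K=P$, so that $K$ has no zero column, and $Q'K=P^\pi$.
\end{proof}

\section{Scales generated by deviation measures}\label{sec:gen}

In this section, we fix a deviation measure $D$ and use it as a speed limit for probabilities. A continuous path $\gamma\colon[0,t]\to\Delta_n^\circ$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\la\gamma(s')-\gamma(s),x\ra\le\int_s^{s'}D(\gamma(u),x)\dd u\qquad\text{for all $s\le s'$ and $x\in\R^n$}.
\end{equation}
Such a path is $4\omega_D$-Lipschitz. Let $A_t(P)$ be the set of endpoints $\gamma(t)$ of the admissible paths starting from $P$. By Lemma \ref{lem:dev}-(i), kernels without a zero column preserve admissibility. Lemma \ref{lem:amb}-(iii), applied to the pairs with $Q\in A_t(P)$, thus provides a target set $R_t^D$ such that $B_{R_t^D}(P)=A_t(P)$ on each $\Delta_n^\circ$. We write $\rho_t^D$ and $\chi_t^D$ for the associated functionals, so that
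\begin{equation}\label{eq:control}
\chi_t^D(P,x)=\sup\big\{\la\gamma(t),x\ra~\textnormal{s.t.}~\gamma\text{ is admissible and }\gamma(0)=P\big\}.
\end{equation}

\begin{proposition}[Scale induced by a deviation measure]\label{prop:gen}
The family $(\rho_t^D)_{t>0}$ is a scale, and $(\rho_t^D(X)-\E[X])/t\to D(X)$ as $t\to0$ for every $X\in\Linf$.
\end{proposition}

\begin{proof}
Cutting and concatenating paths shows that $A_{s+t}(P)=\bigcup_{Q\in A_s(P)}A_t(Q)$, which yields \eqref{eq:scale} by \eqref{eq:finite}.

Fix $P\in\Delta_n^\circ$ and $x\in\R^n$. By \eqref{eq:adm} and Lemma \ref{lem:dev}-(iii), one has $\chi_t^D(P,x)\le\la P,x\ra+tD(P,x)+O(t^2)$. Since $D(P,\cdot)$ is sublinear, there is a vector $v$ with $\la v,\cdot\ra\le D(P,\cdot)$ and equality at $x$. Its entries sum to zero. For $\lambda\in(0,1)$, the path $\gamma(s)=P+s\lambda v$ satisfies $\gamma(s)\ge\lambda P$ for small $s$, and is then admissible by Lemma \ref{lem:dev}-(i). Hence $\chi_t^D(P,x)\ge\la P,x\ra+t\lambda D(P,x)$ for small $t$. This proves the limit for simple variables. It extends to $\Linf$ because the deviation measures $(\rho_t^D-\E)/t$ are equi-Lipschitz for small $t$, by Lemma \ref{lem:dev}-(ii).
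\end{proof}

We now show that $\rho_t^D$ is the limit of any sequence of small robustifications that has the same first-order behavior. Consider target sets $R_k$ and numbers $\tau_k>0$ such that
\begin{equation}\label{eq:hyp}
\tau_k\to0\qquad\text{and}\qquad D_k\triangleq D_{R_k}/\tau_k\to D\quad\text{pointwise}.
\end{equation}
By Lemma \ref{lem:amb}-(i), the steps of an $R_k$-chain have length $O(\tau_k)$. The \emph{interpolation} of a chain is the piecewise affine path equal to $Q_j$ at time $j\tau_k$, and constant after the last step. The case of two distinct paths in the next lemma is only needed in Section \ref{sec:convex}.

\begin{lemma}[Chains and admissible paths]\label{lem:track}
Assume \eqref{eq:hyp} and fix $t>0$.
\begin{enumerate}
\item[\textnormal{(i)}] Given one $R_k$-chain for each $k$, all contained in the same $\Delta_n^\eta$ with $\eta>0$, a subsequence of their interpolations converges uniformly on $[0,t]$ to an admissible path.
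\item[\textnormal{(ii)}] Let $\gamma_0,\gamma_1\colon[0,t]\to\Delta_n^\circ$ be admissible, and let $S(s)$ be the segment $[\gamma_0(s),\gamma_1(s)]$. Suppose that $\gamma_0=\gamma_1$, or that $D$ is concave on the centered laws. Then from every point of $S(0)$ there start $R_k$-chains $(Q_j^k)_j$ such that
\begin{equation*}
\max_{j\tau_k\le t}\operatorname{dist}\big(Q_j^k,S(j\tau_k)\big)\to0.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The interpolations are equi-Lipschitz, so a subsequence converges uniformly. Summing the inequalities $\la Q_{j+1}-Q_j,x\ra\le\tau_kD_k(Q_j,x)$ and using Lemma \ref{lem:dev}-(iv), we obtain \eqref{eq:adm} in the limit.

(ii) Choose $\eta>0$ such that both paths lie in $\Delta_n^{2\eta}$. Let $\varepsilon_k\to0$ be the supremum of $|D_k-D|$ on $\Delta_n^\eta\times\{|x|\le1\}$. We write $\tau=\tau_k$ and $\gamma_\theta=(1-\theta)\gamma_0+\theta\gamma_1$, and denote by $C$ constants that are independent of $j$ and $k$.

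Suppose that $Q_j$ has been built with $d_j\triangleq\operatorname{dist}(Q_j,S(j\tau))\le\eta$, and that $(j+1)\tau\le t$. Let $\bar Q=\gamma_\theta(j\tau)$ be the projection of $Q_j$ on the segment, and set $x\triangleq\bar Q-Q_j$. Either $\theta\in\{0,1\}$, or $x$ is orthogonal to the segment. In the second case, $x$ has the same expectation under $\gamma_0(j\tau)$ and $\gamma_1(j\tau)$. Under either of our assumptions, it follows that
\begin{equation*}
(1-\theta)D(\gamma_0(j\tau),x)+\theta D(\gamma_1(j\tau),x)\le D(\bar Q,x).
\end{equation*}
By \eqref{eq:adm} and Lemma \ref{lem:dev}-(iii), the vector $w\triangleq\gamma_\theta((j+1)\tau)-\bar Q$ therefore satisfies
\begin{equation*}
\la w,x\ra\le\tau D(\bar Q,x)+C\tau^2\le\tau D(Q_j,x)+C\tau d_j^2+C\tau^2.
\end{equation*}
Choose $Q_{j+1}=Q_j+v\in B_{R_k}(Q_j)$ with $\la v,x\ra\ge\tau D_k(Q_j,x)-\tau^2$. Since $|v|+|w|\le C\tau$, we get
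\begin{equation*}
d_{j+1}^2\le|x+w-v|^2\le(1+C\tau)d_j^2+C\tau(\tau+\varepsilon_k).
\end{equation*}
As $d_0=0$, the discrete Gr\"onwall inequality gives $d_{j+1}^2\le C(\tau+\varepsilon_k)$. For large $k$ this is less than $\eta^2$, so the construction continues up to time $t$.
\end{proof}

\begin{theorem}[Limit of repeated robustification]\label{thm:limit}
Let $R_k$ be target sets and let $n_k$ be nonnegative integers.
\begin{enumerate}
\item[\textnormal{(i)}] If \eqref{eq:hyp} holds and $n_k\tau_k\to t\in[0,+\infty)$, then $B_{R_k}^{n_k}(P)\to A_t(P)$ in the Hausdorff distance for every $P\in\Delta_n^\circ$. In particular, $T_{R_k}^{n_k}\E\to\chi_t^D$ pointwise.
\item[\textnormal{(ii)}] If $n_k\omega_{R_k}\to+\infty$, then $T_{R_k}^{n_k}\E\to\esup$ pointwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The case $t=0$ follows from the bound on the steps, so let $t>0$. Apply Lemma \ref{lem:track}-(ii) with $\gamma_0=\gamma_1$, and then truncate the chains or repeat their last point. This shows that every point of $A_t(P)$ is a limit of points of $B_{R_k}^{n_k}(P)$.

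Conversely, let $Q$ be a cluster point of endpoints of $R_k$-chains $(Q_j^k)_{j\le n_k}$ starting from $P$, and let $\lambda\in(0,1)$. By \eqref{eq:kernel} and Lemma \ref{lem:amb}-(i), the points $\lambda Q_j^k+(1-\lambda)P$ also form $R_k$-chains, which stay in a fixed $\Delta_n^\eta$. Lemma \ref{lem:track}-(i) gives $\lambda Q+(1-\lambda)P\in A_t(P)$, so that $Q$ lies in the closure of $A_t(P)$. Since $\Delta_n$ is compact, these two facts amount to Hausdorff convergence, and the support functions converge as well.

(ii) Fix $P\in\Delta_n^\circ$ and an index $i$. If $Q_i\ge P_i$, then Lemma \ref{lem:amb}-(ii) applies at $Q$ with $v=P_i(e_i-Q)$. By induction, $B_{R_k}^{n_k}(P)$ contains $e_i+(1-\omega_{R_k}P_i)^{n_k}(P-e_i)$, which tends to $e_i$.
\end{proof}

\section{Classification of scales}\label{sec:class}

We can now prove that the construction of Section \ref{sec:gen} produces every scale but one.

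\begin{theorem}[Classification of scales]\label{thm:main}
Let $(\rho_t)_{t>0}$ be a scale. Then either $\rho_t=\esup$ for all $t$, or there is a unique deviation measure $D$ such that $\rho_t=\rho_t^D$ for all $t$. In the second case,
\begin{equation*}
D(X)=\lim_{t\to0}\frac{\rho_t(X)-\E[X]}{t}\qquad\text{for every $X\in\Linf$}.
\end{equation*}
Thus \eqref{eq:control} defines a bijection between the deviation measures and the scales other than the essential supremum.
\end{theorem}

\begin{proof}
Let $R_t$ be target sets satisfying \eqref{eq:scale}, and write $\chi_t\triangleq\chi_{R_t}$. Since $T_RF\ge F$, the map $t\mapsto\chi_t$ is nondecreasing. By induction, $\chi_{j/k}=T_{R_{1/k}}^j\E$ for all $j,k\ge1$. Hence
\begin{equation}\label{eq:sandwich}
T_{R_{1/k}}^{\lfloor kt\rfloor}\E\le\chi_t\le T_{R_{1/k}}^{\lceil kt\rceil}\E\qquad\text{for all $t>0$}.
\end{equation}
If the sequence $k\,\omega_{R_{1/k}}$ is unbounded, then the left-hand side tends to $\esup$ along a subsequence by Theorem \ref{thm:limit}-(ii), and so $\rho_t=\esup$ for all $t$. Otherwise, Lemma \ref{lem:dev}-(iv) provides a subsequence along which $kD_{R_{1/k}}$ converges to a deviation measure $D$. By Theorem \ref{thm:limit}-(i), both sides of \eqref{eq:sandwich} tend to $\chi_t^D$ along this subsequence, for every $t$. Thus $\rho_t=\rho_t^D$. The formula for $D$, and with it uniqueness and the last assertion, follow from Proposition \ref{prop:gen}.
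\end{proof}

The same argument applies when no parametrization is given. We set $\rho_0^D\triangleq\E$ and $\rho_\infty^D\triangleq\esup$.

\begin{corollary}[Limit functionals and unparametrized families]\label{cor:limits}\hfill
\begin{enumerate}
\item[\textnormal{(i)}] The pointwise limits of the sequences $T_{R_k}^{n_k}\E$ with $n_k\to+\infty$ are exactly the functionals $\chi_1^D$ and the essential supremum.
\item[\textnormal{(ii)}] Let $\mathcal R$ be a family of target sets whose licorms are totally ordered, and on which $\omega_R$ takes arbitrarily small positive values. Suppose that for all $R,R'\in\mathcal R$, there is $R''\in\mathcal R$ with $T_R\chi_{R'}=\chi_{R''}$. Then there is a deviation measure $D$ such that each $\rho_R$ with $R\in\mathcal R$ equals $\rho_t^D$ for some $t\in[0,+\infty]$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) These functionals are such limits because they belong to scales. Conversely, along a subsequence, either $n_k\omega_{R_k}\to+\infty$ or $n_kD_{R_k}$ converges, and Theorem \ref{thm:limit} applies.

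(ii) Choose $R_k\in\mathcal R$ such that \eqref{eq:hyp} holds for some $D$, with $\tau_k=\omega_{R_k}$. For fixed $k$, the functionals $T_{R_k}^j\E$ with $j\ge1$ belong to the family and increase to $\esup$. If $R\in\mathcal R$ and $\rho_R\ne\esup$, there is thus $n_k\ge0$ with $T_{R_k}^{n_k}\E\le\chi_R\le T_{R_k}^{n_k+1}\E$. The sequence $n_k\tau_k$ is bounded by Theorem \ref{thm:limit}-(ii). If $t$ is one of its cluster points, then $\chi_R=\chi_t^D$ by Theorem \ref{thm:limit}-(i).
\end{proof}

We next give the geometric form of the classification. Call \emph{monotone length distance} a function $d\colon\bigcup_n\Delta_n^\circ\times\Delta_n^\circ\to\R_+$, vanishing on the diagonal but not identically, with the following two properties.
\begin{enumerate}
\item[(a)] One has $d(PK,QK)\le d(P,Q)$ for every kernel without a zero column.
\item[(b)] For $s,t>0$, one has $d(P,Q')<s+t$ if and only if some $Q$ satisfies $d(P,Q)<s$ and $d(Q,Q')<t$.
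\end{enumerate}
Property (b) combines the triangle inequality with the existence of approximate intermediate points. Neither symmetry nor continuity is required.

\begin{theorem}[Monotone length distances]\label{thm:chentsov}
The monotone length distances are exactly the functions
\begin{equation*}
d_D(P,Q)\triangleq\inf\big\{t>0~\textnormal{s.t.}~Q\in A_t(P)\big\},
\end{equation*}
where $D$ is a nonzero deviation measure. Moreover, $d_D$ determines $D$.
\end{theorem}

In other words, $d$ is the Finsler distance whose dual norm at $P$, possibly asymmetric, is $D(P,\cdot)$. The standard deviation gives the Fisher--Rao distance.

\begin{proof}
Let $D\ne0$. Then $\omega_{R_t^D}>0$ for all $t>0$ by Proposition \ref{prop:gen} and monotonicity in $t$. By Lemma \ref{lem:amb}-(ii), $d_D(P,Q)\to0$ when $P$ and $Q$ tend to the same point of $\Delta_n^\circ$. Together with the triangle inequality, this shows that $d_D$ is finite and continuous. Properties (a) and (b) follow from the definition, and $|Q-P|\le4\omega_Dd_D(P,Q)$. Since $A_t(P)$ lies between the open and the closed ball of radius $t$, Proposition \ref{prop:gen} shows that $d_D$ determines $D$.

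Conversely, let $d$ be a monotone length distance. By (a) and Lemma \ref{lem:amb}-(iii), there are target sets $R_t$ with $B_{R_t}(P)=\{Q~\textnormal{s.t.}~d(P,Q)<t\}$. By (b), they satisfy \eqref{eq:scale}, and $B_{R_{t/k}}^k(P)=B_{R_t}(P)$. If this scale were the essential supremum, we would have $\omega_{R_t}=\frac12$ for all $t$. By Lemma \ref{lem:amb}-(ii), $d$ would then vanish near the diagonal, and hence everywhere. The scale thus has a generator $D$. Theorem \ref{thm:limit}-(i) shows that $B_{R_t}(P)$ and $A_t(P)$ have the same closure for every $t$. Since $d$ is finite, this forces $D\ne0$, so that $\omega_{R_t}>0$ and $d$ is continuous by the argument above. The equality of the closures now gives $d_D(P,Q)\le t$ whenever $d(P,Q)<t$, and conversely. Hence $d=d_D$.
\end{proof}

\section{Convex target sets and duality formulas}\label{sec:convex}

If a target set $R$ is convex, then a mixture of plans with second marginals in $R$ has its second marginal in $R$. Hence $\chi_R$ is concave, and the set of pairs $(P,Q)$ with $Q\in B_R(P)$ is convex. For a scale, this situation can be read on the generator.

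\begin{theorem}[Scales with convex target sets]\label{thm:convex}
The following are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] Each $\rho_t^D$ admits a convex target set.
\item[\textnormal{(ii)}] The generator $D$ is concave on $\Pc$.
\item[\textnormal{(iii)}] Each $R_t^D$ is convex.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), $D$ is the limit of the concave functions $(\chi_t^D-\E)/t$, which gives (ii). Assume (ii), and let $\gamma$ and $\gamma'$ be admissible paths on $[0,t]$, in $\Delta_n^\circ$ and $\Delta_{n'}^\circ$ respectively. For $\theta\in(0,1)$, the path $(\theta\gamma,(1-\theta)\gamma')$ in $\Delta_{n+n'}^\circ$ is admissible by concavity. The element of $R_t^D$ that it defines is the mixture of those defined by $\gamma$ and $\gamma'$. This proves (iii), which implies (i).
\end{proof}

Quasi-concavity is weaker. It means that a lottery between two decisions is never strictly better than both of them, see \cite{DKW}. We denote by $\bar R_t$ the largest target set of $\rho_t^D$, made of all $r$ such that $\chi_{\{r\}}\le\chi_t^D$. It contains the laws of all the densities in the dual representation of $\rho_t^D$, by \cite[Proposition 4.5]{BBP}.

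\begin{theorem}[Quasi-concave scales]\label{thm:quasi}
All the $\chi_t^D$ are quasi-concave if and only if $D$ is concave on the centered laws. In that case the sets $A_t(P)$ are convex, and \eqref{eq:scale} also holds for the largest target sets $\bar R_t$.
\end{theorem}

\begin{proof}
We write $\chi_t$ for $\chi_t^D$ and proceed in three steps.

\paragraph*{Step 1 -- Necessity.}
Let $m_0,m_1$ be centered and let $m=(1-\theta)m_0+\theta m_1$. Translate each $m_i$ by $-\chi_t(m_i)=-tD(m_i)+o(t)$, and let $m^t$ be the corresponding mixture of the translated laws. Quasi-concavity gives $\chi_t(m^t)\ge0$. Moreover $W_\infty(m^t,m)\to0$, and the functions $(\chi_t-\E)/t$ are equi-Lipschitz for small $t$. Therefore
\begin{equation*}
0\le\frac{\E[m^t]}{t}+\frac{\chi_t(m^t)-\E[m^t]}{t}\;\longrightarrow\;-(1-\theta)D(m_0)-\theta D(m_1)+D(m).
\end{equation*}

\paragraph*{Step 2 -- Sufficiency.}
By density, it is enough to show that $\chi_t(P,x)\ge\min_i\chi_t(P^i,x)$ when $P\in\Delta_n^\circ$ lies on the segment $[P^0,P^1]$. Since $\chi_t(\cdot,x)$ is lower semicontinuous, we may move $P^0$ and $P^1$ slightly towards $P$ and assume that they lie in $\Delta_n^\circ$. Let $\gamma_i$ be any admissible path from $P^i$. By Lemma \ref{lem:track}-(ii) with $R_k=R_{t/k}^D$ and $\tau_k=t/k$, the closure of $A_t(P)$ meets the segment $[\gamma_0(t),\gamma_1(t)]$. Thus $\chi_t(P,x)\ge\min_i\la\gamma_i(t),x\ra$, and we take the supremum over both paths.

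\paragraph*{Step 3 -- Largest target sets.}
Let $\gamma_0,\gamma_1$ be admissible paths from $P$, and let $Q\in[\gamma_0(t),\gamma_1(t)]$. The time-reversed paths are admissible for $\check D(X)\triangleq D(-X)$, which is also concave on the centered laws. Applying both parts of Lemma \ref{lem:track} to $\check D$, we get a $\check D$-admissible path that starts from $Q$ and stays on the moving segment. It therefore ends at $P$. Reversing it shows that $Q\in A_t(P)$, so this set is convex.

The set $B_{\bar R_s}(P)$ contains $A_s(P)$ and has the same support function, so it lies in the closure of $A_s(P)$. The lower semicontinuous function $\chi_t(\cdot,x)$ thus has the same supremum on both sets.
\end{proof}

In the duality formula of \cite[Theorem 5.1]{BBP}, a licorm with a convex target set is written as an infimum of expectations $\E[f(X)]$ of convex potentials. Along a scale, the potentials of the generator are applied one after the other, as vector fields. Let $\mathcal F_D$ be the set of convex functions $f\colon\R\to[0,+\infty]$ such that $D(Z)\le\E[f(Z)]$ for all $Z\in\Linf$. A curve $z\in\mathcal C^1([0,t],\R^n)$ is called \emph{feasible} if, for each $s$, there is $f_s\in\mathcal F_D$ with $\dot z_i(s)\ge f_s(z_i(s))$ for all $i$.

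\begin{theorem}[Duality formula for scales]\label{thm:dual}
Suppose that $D$ is concave. Then the feasible curves form a convex set, and for all $t>0$, $P\in\Delta_n^\circ$ and $x\in\R^n$,
\begin{equation}\label{eq:dual}
\chi_t^D(P,x)=\inf\big\{\la P,z(t)\ra~\textnormal{s.t.}~z\text{ is feasible and }z(0)\ge x\big\}.
\end{equation}
\end{theorem}

\begin{proof}
We first rewrite the constraint, and then apply a minimax theorem.

\paragraph*{Step 1 -- Weak duality.}
We claim that $z$ is feasible if and only if
\begin{equation}\label{eq:feas}
D(Q,z(s))\le\la Q,\dot z(s)\ra\qquad\text{for all $Q\in\Delta_n$ and $s\in[0,t]$},
\end{equation}
which is a convex constraint. Necessity is clear. Under \eqref{eq:feas}, let $f_s(\xi)$ be the minimum of $\la Q,\dot z(s)\ra$ over the $Q\in\Delta_n$ with $\la Q,z(s)\ra=\xi$, with $\min\emptyset=+\infty$. This function is nonnegative, convex and continuous on its domain, and $f_s(z_i(s))\le\dot z_i(s)$. Let $Z$ be a simple variable taking values $\xi_j$ in this domain, with probabilities $P'_j$. Let $K$ be the kernel whose rows are minimizers for the $\xi_j$. By Lemma \ref{lem:dev}-(i),
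\begin{equation*}
D(Z)=D(P',Kz(s))\le D(P'K,z(s))\le\la P'K,\dot z(s)\ra=\E[f_s(Z)].
\end{equation*}
By approximation $f_s\in\mathcal F_D$, which proves the claim. If $\gamma$ is admissible and $z$ is feasible, then $s\mapsto\la\gamma(s),z(t-s)\ra$ is nonincreasing by \eqref{eq:adm} and \eqref{eq:feas}. This gives the inequality $\le$ in \eqref{eq:dual}.

\paragraph*{Step 2 -- Strong duality.}
By Lemma \ref{lem:dev}-(i), the quantity $\lambda^{-1}D(\lambda Q+(1-\lambda)P,\xi)$ is nonincreasing in $\lambda\in(0,1)$, and is at least $D(Q,\xi)$. Let $\bar D(Q,\xi)$ be its limit as $\lambda\to1$. The function $\bar D$ is upper semicontinuous on $\Delta_n\times\R^n$ and concave in $Q$. In $\xi$, it is sublinear, uniformly Lipschitz and invariant under the addition of constants. For $\gamma\in\mathbb L^2([0,t],\Delta_n)$, $Q\in\Delta_n$ and $\zeta\in\mathcal C^1([0,t],\R^n)$, set
\begin{equation*}
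L(\gamma,Q;\zeta)\triangleq\la Q,x-\zeta(t)\ra+\la P,\zeta(0)\ra+\int_0^t\Big(\bar D(\gamma,\zeta)+\la\gamma,\dot\zeta\ra\Big)\dd s.
\end{equation*}
The pairs $(\gamma,Q)$ form a weakly compact convex set. On this set $L$ is concave and, by Fatou's lemma, strongly and hence weakly upper semicontinuous. It is convex in $\zeta$. Under these conditions, Fan's minimax theorem \cite{Fan} gives $\max_{\gamma,Q}\inf_\zeta L=\inf_\zeta\max_{\gamma,Q}L$.

By homogeneity, $\inf_\zeta L$ equals $-\infty$ or $\la Q,x\ra$. In the second case, extend $\gamma$ by $P$ on $(-\infty,0)$ and by $Q$ on $(t,+\infty)$. The distributional derivative of the extension, tested against $\zeta$, is at most $\int_0^t\bar D(\gamma,\zeta)\dd s\le4\omega_D\|\zeta\|_{\mathbb L^1}$. So $\gamma$ is a Lipschitz path from $P$ to $Q$, and it satisfies \eqref{eq:adm} with $\bar D$ in place of $D$. The path $\lambda\gamma+(1-\lambda)P$ is then admissible for all $\lambda<1$, whence $\la Q,x\ra\le\chi_t^D(P,x)$. This shows that $\inf_\zeta\max_{\gamma,Q}L\le\chi_t^D(P,x)$.

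Given $\zeta$, let $c_0\triangleq\max_i(x_i-\zeta_i(t))$ and $c(s)\triangleq\max_{Q\in\Delta_n}\{\bar D(Q,\zeta(s))+\la Q,\dot\zeta(s)\ra\}$. The function $c$ is continuous. Using piecewise constant paths $\gamma$, we find $\max_{\gamma,Q}L=c_0+\la P,\zeta(0)\ra+\int_0^tc$. This is the value $\la P,z(t)\ra$ of the curve
\begin{equation*}
z_i(s)\triangleq\zeta_i(t-s)+c_0+\int_{t-s}^tc(u)\dd u,
\end{equation*}
which satisfies \eqref{eq:feas} and $z(0)\ge x$. The inequality $\ge$ in \eqref{eq:dual} follows.
\end{proof}

\section{Examples and $\phi$-divergences}\label{sec:ex}

\subsection{Explicit scales}

The table below describes several scales by the constraint placed on the density $Y$, where $p\in[1,+\infty)$ and $q$ is its conjugate exponent.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Generator $D(X)$ & Constraint at time $t$ & Model\\
\hline
$\E[X]-\einf X$ & $Y\le e^t$ & $\mathrm{CV@R}_{1-e^{-t}}$\\
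$\esup X-\E[X]$ & $Y\ge e^{-t}$ & contamination\\
$\E[(X-\E[X])_+]$ & $\esup Y\le e^t\einf Y$ & expectiles, see \cite{BKMR}\\
$\|X-\E[X]\|_2$ & $\E[\sqrt Y]\ge\cos(\min\{t,\pi\}/2)$ & Hellinger balls\\
$\|X-\einf X\|_q$ & $\|(Y^{1/p}-1)_+\|_p\le t/p$ & total variation if $p=1$\\
$\|\esup X-X\|_q$ & $\|(1-Y^{1/p})_+\|_p\le t/p$ & total variation if $p=1$\\
\hline
\end{tabular}
\end{center}

The first two lines are scales by the argument of Remark \ref{rmk:intro}. For the third one, intermediate points between $P$ and $Q'$ are obtained by normalizing $P^{1-\theta}(Q')^\theta$. The last three lines are covered by Theorem \ref{thm:phi} below. To find the generators, write $Y=1+tZ$ on a finite space and let $t\to0$. The constraints become
\begin{equation*}
Z\le1,\quad Z\ge-1,\quad\max Z-\min Z\le1,\quad\|Z\|_2\le1,\quad\|Z_+\|_p\le1,\quad\|Z_-\|_p\le1,
\end{equation*}
and one maximizes $\E[XZ]$ over the centered $Z$. As $p\to+\infty$, the last two generators tend to the first two.

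The generator of the expectiles is affine on the centered laws, but it is not concave. Indeed, it equals $9/32$ at the laws with weights $(3,4,1)/8$ and $(1,4,3)/8$ on $\{-1,0,1\}$, and $8/32$ at their average. Theorem \ref{thm:quasi} thus covers strictly more scales than Theorem \ref{thm:convex}.

\subsection{Stable $\phi$-divergences}

Let $\phi\colon(0,+\infty)\to\R$ be convex with $\phi(1)=0$, and set $\phi(0)\triangleq\phi(0^+)$. We make the standard assumption that $\phi$ is not affine on any neighborhood of $1$, which says that the divergence separates probabilities. As in \cite[Remark 6.6]{BBP}, for $c\in(0,+\infty]$ we let $R_{\phi,c}$ be the convex target set of all $r$ with $\int\phi\dd r\le c$. We write $\chi_{\phi,c}$ and $B_c$ for the associated objects. By Jensen's inequality,
\begin{equation*}
B_c(P)=\big\{Q\ll P~\textnormal{s.t.}~I(Q|P)\le c\big\},\qquad\text{where}\qquad I(Q|P)\triangleq\sum_{P_i>0}P_i\,\phi(Q_i/P_i).
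\end{equation*}
The functions $k\phi(y)+l(y-1)$ with $k>0$ and $l\in\R$ define the same family of balls, and are called \emph{equivalent} to $\phi$. We say that $\phi$ is \emph{stable} if, for all $a,b>0$, there is $c\in(0,+\infty]$ such that $T_{R_{\phi,a}}\chi_{\phi,b}=\chi_{\phi,c}$.

\begin{theorem}[Classification of stable $\phi$-divergences]\label{thm:phi}
The function $\phi$ is stable if and only if it is equivalent to one of
\begin{equation*}
\phi_H(y)\triangleq(\sqrt y-1)^2,\qquad\phi_p^+(y)\triangleq\big((y^{1/p}-1)_+\big)^p,\qquad\phi_p^-(y)\triangleq\big((1-y^{1/p})_+\big)^p,
\end{equation*}
with $p\in[1,+\infty)$. The additive parameter is $\arccos(1-c/2)$ for $\phi_H$ when $c\le2$, and $c^{1/p}$ for $\phi_p^\pm$.
\end{theorem}

\begin{proof}[Proof of sufficiency]
In each case, it is enough to check the triangle inequality, and the existence of intermediate points between any $P,Q'\in\Delta_n^\circ$. For $\phi_H$, the quantity $\arccos(1-I(Q|P)/2)$ is the angle between the unit vectors $\sqrt P$ and $\sqrt Q$. Both properties hold, since the positive part of the sphere is geodesically convex.

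For $\phi_p^\pm$, the quantity $I(Q|P)^{1/p}$ is the $\ell^p$ norm of $(Q^{1/p}-P^{1/p})_\pm$, which satisfies the triangle inequality. Let $S$ be the set of indices where $\pm(Q'_i-P_i)>0$. Given $\theta\in[0,1]$, define
\begin{equation*}
Q_i^{1/p}=(1-\theta)P_i^{1/p}+\theta(Q'_i)^{1/p}\quad\text{for $i\in S$},\qquad Q_i=(1-\theta')P_i+\theta'Q'_i\quad\text{for $i\notin S$}.
\end{equation*}
The intermediate value theorem gives $\theta'\in[0,1]$ for which $Q$ has mass $1$. The indices outside $S$ contribute to neither $I(Q|P)$ nor $I(Q'|Q)$. Hence $Q$ divides the distance from $P$ to $Q'$ in the proportions $\theta$ and $1-\theta$.
\end{proof}

The proof of necessity rests on an eikonal equation, which says that the generator is constant on the gradients of $I$ along each level set. We need some notation. Let
\begin{equation*}
\Sigma\triangleq\big\{(x,y)~\textnormal{s.t.}~y>0\text{ and }x\in\partial\phi(y)\big\},
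\end{equation*}
and let $J$ be the interval formed by its abscissae. On $\Sigma$, the quantity $f\triangleq xy-\phi(y)=\phi^*(x)$ depends only on $x$. Since $y\in\partial f(x)$, the function $f$ is strictly increasing on $J$. For $a>0$, consider the spaces of functions on $\Sigma$
\begin{equation*}
W\triangleq\operatorname{span}\Big\{1,\frac1y,\frac{\phi(y)}y\Big\}\qquad\text{and}\qquad W_a\triangleq\operatorname{span}\Big\{\frac1y-1,\frac{\phi(y)}y-a\Big\}.
\end{equation*}
Let $\mathcal E_a$ be the set of finitely supported probabilities on $\Sigma$ that annihilate $W_a$. If $\mu=\sum_iQ_i\delta_{(x_i,y_i)}$ belongs to $\mathcal E_a$, with $Q\in\Delta_n^\circ$, then $P_i\triangleq Q_i/y_i$ defines a probability with $I(Q|P)=a$, and
\begin{equation}\label{eq:subgrad}
I(Q'|P)\ge a+\la Q'-Q,x\ra\qquad\text{for all $Q'\in\Delta_n$}.
\end{equation}

A point of $\Sigma$ is \emph{smooth} if $\phi$ is differentiable at its ordinate. A \emph{frame} is a triple of smooth points whose images under $(x,y)\mapsto(1/y,\phi(y)/y)$ form a triangle with $(1,a)$ in its interior. These images lie on the graph of the convex function $u\mapsto u\phi(1/u)$, which is not affine near $1$. Hence, given $y_-<1<y_+$, the following holds for all small $a$: any three smooth points with ordinates close enough to $y_-$, $1$ and $y_+$ form a frame.

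The points of a frame do not all have the same abscissa, since their images would otherwise be aligned. Every finite subset of $\Sigma$ containing a frame is the support of an element of $\mathcal E_a$, and we call such an element \emph{regular}.

\begin{lemma}[Functions annihilated by regular measures]\label{lem:frame}
Let $\Sigma'\subset\Sigma$ contain a frame. If $w\colon\Sigma'\to\R$ has zero integral against every regular $\mu\in\mathcal E_a$ supported in $\Sigma'$, then $w$ is the restriction of an element of $W_a$.
\end{lemma}

\begin{proof}
Let $w_0$ be the element of $W$ that agrees with $w$ on the frame. Integrating against the element of $\mathcal E_a$ supported on the frame shows that $w_0\in W_a$. Integrating against one whose support has one more point of $\Sigma'$ shows that $w=w_0$ at that point.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:phi}]
Let $\phi$ be stable. The numbers $\omega_{R_{\phi,b}}$ are positive, and they tend to $0$ with $b$ because $\phi$ is not affine near $1$. By Lemma \ref{lem:dev}-(iv), there are $b_k\to0$ such that \eqref{eq:hyp} holds for some $D$, with $R_k=R_{\phi,b_k}$ and $\tau_k=\omega_{R_k}$. This deviation measure is concave, and $\omega_D=1$. For a finitely supported probability $\mu$ on $\Sigma$, we write $D(\mu)$ for the value of $D$ at its first marginal. In what follows, $a>0$ is small enough for a frame to exist.

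\paragraph*{Step 1 -- The eikonal equation.}
We claim that there is $\kappa>0$, depending on $a$, such that
\begin{equation}\label{eq:eikonal}
D(\mu)\le\kappa\quad\text{for all $\mu\in\mathcal E_a$},\qquad\text{with equality if $\mu$ is regular}.
\end{equation}
By stability, $T_{R_{\phi,a}}\chi_{\phi,b_k}=\chi_{\phi,a+\delta_k}$ for some $\delta_k\le+\infty$. For $P\in\Delta_n^\circ$, the set $\bigcup_{Q\in B_a(P)}B_{b_k}(Q)$ is convex and has the same support function as the compact convex set $B_{a+\delta_k}(P)$. It is therefore a dense subset of the latter. Let $\mu\in\mathcal E_a$, with $P$, $Q$ and $x$ as in \eqref{eq:subgrad}. Applying \eqref{eq:subgrad} to all $Q'\in B_{b_k}(Q)$ gives
\begin{equation}\label{eq:lower}
\tau_kD_k(Q,x)\le\delta_k.
\end{equation}

Now let $\mu$ be regular. We may assume that its first two points are smooth, with $x_1\ne x_2$. For $v\triangleq(e_1-e_2)/(x_1-x_2)$, one has $\la v,x\ra=1$ and $I(Q+sv|P)=a+s+o(s)$. Fix $\lambda\in(0,1)$ and let $s_k\triangleq\lambda\min\{\delta_k,\sqrt{\tau_k}\}$. For large $k$, the point $Q+s_kv$ lies in $B_{a+\delta_k}(P)$. By density, there are $\tilde Q^k\in B_a(P)$ and $\hat Q^k\in B_{b_k}(\tilde Q^k)$ with $|\hat Q^k-Q-s_kv|\le\tau_k^2$. Lemma \ref{lem:amb}-(i) gives $\tilde Q^k\to Q$, and \eqref{eq:subgrad} gives $\la\tilde Q^k-Q,x\ra\le0$. Hence
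\begin{equation*}
s_k-\tau_k^2|x|\le\la\hat Q^k-Q,x\ra\le\la\hat Q^k-\tilde Q^k,x\ra\le\tau_kD_k(\tilde Q^k,x).
\end{equation*}
Thus $s_k=O(\tau_k)$, so that $s_k=\lambda\delta_k$ for large $k$. As $\lambda$ is arbitrary, $\limsup_k\delta_k/\tau_k\le D(\mu)$. Together with \eqref{eq:lower}, this shows that $\kappa\triangleq\lim_k\delta_k/\tau_k$ exists and satisfies \eqref{eq:eikonal}. It is positive by Lemma \ref{lem:dev}-(ii).

\paragraph*{Step 2 -- A dual potential.}
Let $V(\xi)$ be the supremum of $D(\mu)$ over the finitely supported probabilities on $\Sigma$ with $\int(1/y,\phi(y)/y)\dd\mu=\xi$. This function is concave on the convex set of attainable $\xi$, and it equals $\kappa$ at the interior point $(1,a)$. It is therefore finite, and it has a supergradient at this point. This gives a function
\begin{equation}\label{eq:g}
g=\alpha\,\frac{\phi(y)}y+\frac\beta y+\nu=\alpha x+\nu+\frac{\beta-\alpha f(x)}y
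\end{equation}
such that $g-\kappa\in W_a$ and $D(\mu)\le\int g\dd\mu$ for all finitely supported probabilities $\mu$ on $\Sigma$. Equality holds for the regular elements of $\mathcal E_a$.

Let $\sigma,\sigma',\sigma''\in\Sigma$ have abscissae satisfying $x=\theta x'+(1-\theta)x''$, with $\theta\in[0,1]$. Take a regular $\mu$ charging $\sigma$, and move this atom to $\sigma'$ and $\sigma''$ in the proportions $\theta$ and $1-\theta$. By Lemma \ref{lem:dev}-(i), $D$ does not decrease, whence $g(\sigma)\le\theta g(\sigma')+(1-\theta)g(\sigma'')$. Thus $g$ depends only on $x$, and is convex on $J$. Since $D$ is positively homogeneous and invariant under translations, every regular $\mu\in\mathcal E_a$ also satisfies
\begin{equation}\label{eq:affine}
\int g(ux+l)\dd\mu\ge u\kappa
\end{equation}
whenever $u>0$ and $ux+l\in J$ on the support of $\mu$, with equality for $(u,l)=(1,0)$.

\paragraph*{Step 3 -- Affine pieces of $\phi$.}
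If $\phi$ is affine on both $(0,1]$ and $[1,+\infty)$, then it is equivalent to $\phi_1^+$. We exclude this case from now on. For small $a$, there is then a frame with ordinates so close to $1$ that its abscissae span an interval strictly shorter than $J$. Inequality \eqref{eq:affine} applies to it with some $u>1$. So $g$ is not the constant $\kappa$, that is, $(\alpha,\beta)\ne(0,0)$.

Suppose that $\phi$ is affine with slope $x$ on a nondegenerate interval. Since $g$ depends only on $x$, formula \eqref{eq:g} forces
\begin{equation}\label{eq:flat}
\alpha f(x)=\beta.
\end{equation}
This equation has at most one solution in $J$. Hence $\phi$ has at most one maximal interval of affinity. We denote it by $Y_0$, possibly empty, and its slope by $x_0$. An endpoint of $J$ that belongs to $J$ is the slope of such an interval, and thus equals $x_0$.

Call $(x,y)\in\Sigma$ \emph{good} if $x\in\intJ$, $x\ne x_0$, and $g$ is differentiable at $x$. All but countably many $x\in J$ are the abscissa of exactly one good point. All but countably many $y\notin Y_0$ are the ordinate of a good smooth point.

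\paragraph*{Step 4 -- The one-sided case.}
Suppose that $Y_0$ is $(0,1]$ or $[1,+\infty)$. Passing to an equivalent function, we may assume that $\phi=0$ on $Y_0$, and then $\phi>0$ elsewhere. In this case $x_0=0$ is an endpoint of $J$ and $f(0)=0$, so that $\beta=0$ and $\alpha\ne0$.

Let $\Sigma'$ consist of the good points and of $\{0\}\times Y_0$. It contains a frame for small $a$. For a regular $\mu$ supported in $\Sigma'$, we may differentiate \eqref{eq:affine} at $u=1$, with $l=0$. This gives $\int(xg'(x)-\kappa)\dd\mu=0$, where $xg'(x)$ is read as $0$ at $x=0$. By Lemma \ref{lem:frame}, the function $xg'(x)$ agrees on $\Sigma'$ with an element of $W$. As it vanishes on $\{0\}\times Y_0$, it is a multiple of $w\triangleq\phi(y)/y$.

Now $w=(g-\nu)/\alpha$ is a locally Lipschitz function of $x\in\intJ$, and $xw'=qw$ almost everywhere for some constant $q$. Therefore $\phi(y)=Cy|x|^q$ for all $(x,y)\in\Sigma$ with $y\notin Y_0$, where $C>0$. Convexity gives $\phi(y)\le x(y-1)$, so that $Cy|x|^{q-1}\le|y-1|$. Since $x$ stays bounded as $y\to1$, this forces $q>1$. If $p$ is the conjugate exponent, the equation $|\phi'|=(\phi/(Cy))^{1/q}$ reads
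\begin{equation*}
\big|(\phi^{1/p})'\big|=C^{-1/q}\,(y^{1/p})'\qquad\text{outside $Y_0$}.
\end{equation*}
Hence $\phi$ is a multiple of $\phi_p^+$ or of $\phi_p^-$.

\paragraph*{Step 5 -- The two-sided case.}
In the remaining case, the closure of the complement of $Y_0$ contains $1$, as well as points on both sides of $1$. The good points thus contain a frame for all small $a$. We may now differentiate \eqref{eq:affine} in both $l$ and $u$. For the regular $\mu$ supported on good points, this gives $\int g'\dd\mu=0$ and $\int xg'\dd\mu=\kappa>0$. In particular, $g'$ takes both signs on $\intJ$.

We view the elements of $W$ as functions of $x\in\intJ$, defined up to countable sets. The space $W$ still has dimension $3$, because the good points contain a frame even after countably many of them are removed. Let
\begin{equation*}
U\triangleq\{z\in W~\textnormal{s.t.}~xz\in W\},
\end{equation*}
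which does not depend on $a$. By Lemma \ref{lem:frame}, $g'$ is a nonzero element of $U\cap W_a$, for each small $a$.

We claim that $\dim U\ge2$. Otherwise, using two values $a\ne a'$, we find $U\subset W_a\cap W_{a'}=\R\,(1-1/y)$. So $g'=k(1-1/y)$ with $k\ne0$, and $x(1-1/y)\in W$. On an open interval disjoint from $Y_0\cup\{1\}$, the second fact says that $(y-1)\phi'(y)-\theta\phi(y)$ is almost everywhere equal to an affine function, for some constant $\theta$. There $\phi$ is smooth and not affine, and it satisfies $(y-1)\phi'''=(\theta-2)\phi''$, so that $\phi''>0$. Differentiating \eqref{eq:g} with respect to $y$, with $x=\phi'(y)$, gives
\begin{equation*}
k\,y(y-1)\phi''=\alpha(y\phi'-\phi)-\beta.
\end{equation*}
Differentiating again and dividing by $\phi''$, we get $k(\theta y-1)=\alpha y$ on an interval. This contradicts $k\ne0$ and proves the claim.

The subspaces $U$ and $xU$ of $W$ thus have a nonzero intersection. This gives $z\ne0$ with $z,xz,x^2z\in W$, so that $W=z\,\R_2[x]$, where $\R_2[x]$ is the space of polynomials of degree at most $2$. Since $1\in W$, we have $z=1/N$ with $N\in\R_2[x]$. Both $g$ and $g'$ therefore belong to $N^{-1}\R_2[x]$. If the rational function $g$ had a pole $\xi\in\mathbb C$, then $g'$ would have a multiple pole there. The polynomial $N$ would be a multiple of $(x-\xi)^2$, and $g$ would be of the form $c_0+c_1/(x-\xi)$ with $\xi$ real. This is impossible, because $g'$ takes both signs. So $g$ is a polynomial, of degree at least $2$ for the same reason. Hence $N$ is constant, and $W=\R_2[x]$.

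It follows that $1/y=M(x)$ for a nonconstant $M\in\R_2[x]$, and that $f=(x-\phi(y)/y)/M$ is rational on $\intJ$, with $f'=1/M$. The derivative of a rational function has no simple pole. Hence $M=C(\xi-x)^2$ with $C>0$, and $x<\xi$ on $\intJ$ since $f'$ is nondecreasing. In particular $f$ is differentiable on $\intJ$, so $x_0$ cannot lie in $\intJ$. On the other hand, \eqref{eq:g} gives $g'=(\beta-\alpha f)M'$. Since $g'$ vanishes somewhere in $\intJ$, the solution of \eqref{eq:flat} does lie in $\intJ$. Therefore $Y_0$ is empty and $J$ is open. We conclude that $\phi'(y)=\xi-(Cy)^{-1/2}$ for all $y>0$, which means that $\phi$ is equivalent to $\phi_H$.
\end{proof}

\begin{remark}[Smooth divergences are attracted to the Hellinger scale]
Suppose that $\phi$ is twice differentiable at $1$, with $\phi''(1)>0$. This covers the Kullback--Leibler divergence and the higher moment measures. On the hyperplane $\sum_iv_i=0$, the convex functions $v\mapsto I(P+\tau v|P)/\tau^2$ converge locally uniformly to $\frac12\phi''(1)\sum_iv_i^2/P_i$ as $\tau\to0$. Hence \eqref{eq:hyp} holds with $\tau_k=t/k$, for the radii $\frac12\phi''(1)\tau_k^2$ and with the standard deviation as $D$, see also \cite{GKL}. By Theorem \ref{thm:limit}, $k$ successive robustifications with this radius converge to the Hellinger scale at time $t$.
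\end{remark}

\section{Conclusion}

We have shown that, apart from the essential supremum, the scales of licorms are parametrized by deviation measures, and that the convexity of their target sets is decided by the generator. The classification also describes all monotone length distances. Among $\phi$-divergences, only the Hellinger distance and two one-sided families are stable. Two questions are left open. We have worked on $\Linf$, and have not determined for which generators $\rho_t^D$ is finite on $\mathbb L^p$. Also, Theorem \ref{thm:quasi} gives a sufficient condition for a scale to be stable with respect to its largest target sets, but we do not characterize this property for scales that are not quasi-concave.

\end{document}
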